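# The Limit Distributions That Force Confidence Sets to Be Large

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pötscher (2009) showed that, under contiguity, a confidence set that contains a sparse estimator and has infimal coverage probability δ is large with worst-case probability at least δ. We replace sparsity by an arbitrary limit distribution L at a single parameter value, drop contiguity, and obtain the bound (δ − p(L))₊, where p(L) is a maximin power. For 0 < δ < 1 this bound is exact whenever a uniformly rate-consistent estimator exists and randomization is allowed. In locally asymptotically normal models with a uniformly root-n consistent estimator, p(L) is zero or one according to an explicit tail condition. When it is zero, convex confidence sets are also large in volume.

*MSC Subject Classifications:* Primary 62F25; secondary 62F12, 62C20

*Keywords:* sparse estimator, superefficiency, oracle property, confidence set, coverage probability, maximin test

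## 1 Introduction

Estimators are often recommended because their pointwise limit distribution is unusually concentrated at certain parameter values. Sparse estimators, and estimators with the "oracle" property of Fan and Li (2001), are the leading examples. Pötscher (2009, Theorem 2) proved that sparsity is costly for inference. Under a contiguity assumption, a confidence set $C_n$ that contains a sparse estimator and has asymptotic infimal coverage probability $\delta$ satisfies
$$\liminf_{n\to\infty}\sup_\theta P_{n,\theta}(\sqrt n\operatorname{diam}(C_n)\ge t)\ge\delta\quad\text{for every }t.$$
Special cases go back to Beran (1992) and Kabaila (1995). Later work has determined the size and shape of valid confidence sets for particular thresholding and LASSO-type estimators; see Pötscher and Schneider (2010), Schneider (2016), Ewald and Schneider (2018), and Amann and Schneider (2023).

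Here we ask which limit distributions have this consequence, and with what probability. Suppose that all we know about an estimator is its limit distribution $L$ at one parameter value. We show, in an arbitrary sequence of experiments, that the displayed bound holds with $\delta-p(L)$ on the right. The number $p(L)$ is defined through tests of that parameter value against cubes of alternatives. We also show that $(\delta-p(L))_+$ is the best possible constant for $0<\delta<1$, provided that a uniformly rate-consistent estimator exists and randomization is allowed. Pötscher's diameter bound is the case of a point mass under contiguity.

Under local asymptotic normality the criterion becomes explicit and reaches well beyond sparsity. For example, the full bound $\delta$ holds for every asymptotically normal estimator whose variance is below the information bound, by any amount, in one direction at one point. For convex sets it holds for volume as well as diameter. In these models we also obtain the conclusion of Pötscher (2009, Theorem 10) for all partially sparse oracle estimators, without his assumption on their behavior under local alternatives.

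The lower bounds use a classical idea, namely to turn an estimator or confidence set into a test. Bahadur (1964) used it to bound asymptotic variances, and Low (1997) and Robins and van der Vaart (2006) used it to bound the size of confidence sets. The two-point constrained risk inequalities of Brown and Low (1996) and Duchi and Ruan (2018) are closely related, as are the risk results of Yang (2005) and Leeb and Pötscher (2008). Our main step goes in the opposite direction: we assemble a family of tests into an estimator with a prescribed limit distribution. This requires composite alternatives, since simple alternatives can give the wrong constant.

Section 2 contains the general result. It is specialized to locally asymptotically normal experiments in Section 2.1 and to partially sparse estimators in Section 2.2. Section 2.3 gives a likelihood ratio formula for $p(L)$. Section 3 presents two examples with $0<p(L)<1$.

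## 2 On the size of confidence sets based on estimators with a given limit distribution

Consider experiments $\{P_{n,\theta}:\theta\in\Theta\}$, $n\ge1$, where $\Theta$ is an arbitrary set, and a parameter of interest $\psi:\Theta\to\mathbb R^q$. [Nuisance parameters of any dimension are thus permitted.] Fix $\theta_0\in\Theta$ and positive numbers $r_n\to\infty$, and put
$$h_n(\theta)=r_n(\psi(\theta)-\psi(\theta_0)).$$
We write $|\cdot|$ for the maximum norm and measure diameters in this norm; the choice of norm does not affect (3) below. Estimators and confidence sets may use randomization independent of the data (see Remark 5).

Let $L$ be a probability measure on $\mathbb R^q$. We consider estimators $\hat\psi_n$ such that
$$T_n=r_n(\hat\psi_n-\psi(\theta_0))\ \xrightarrow{d}\ L\quad\text{under }P_{n,\theta_0},\tag{1}$$
and random sets $C_n$, with all events $\{y\in C_n\}$ measurable, such that
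$$P_{n,\theta}(\hat\psi_n\in C_n)=1\ \text{ for all }\theta,\qquad \liminf_{n\to\infty}\inf_{\theta}P_{n,\theta}(\psi(\theta)\in C_n)\ge\delta.\tag{2}$$
Let $\mathcal C(L,\delta)$ be the class of sequences $(\hat\psi_n,C_n)$ satisfying (1) and (2). The worst-case probability that $C_n$ is large is
$$\lambda(C)=\inf_{t>0}\ \liminf_{n\to\infty}\ \sup_\theta P_{n,\theta}(r_n\operatorname{diam}(C_n)\ge t).\tag{3}$$
[Inner probability is used for events that are not measurable.]

A *lattice cube* is a set $B=z+[0,R]^q$ with $z\in\mathbb Z^q$ and $R$ a positive integer. Write $B^M=B+[-M,M]^q$. The maximin power at level $a$ against $B$ is
$$\Pi_n(B,a)=\sup_{\varphi:\ E_{n,\theta_0}\varphi\le a}\ \ \inf_{\theta:\ h_n(\theta)\in B}E_{n,\theta}\varphi,$$
where $\varphi$ ranges over tests with values in $[0,1]$, and an empty infimum is $1$. For positive integers $M,N$ put
$$p_n(M,N)=\min\big\{\Pi_n(B,\,L(B^M)+2^{-N}):\ B\subseteq[-N,N]^q\text{ a lattice cube}\big\}.$$
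This is nondecreasing in $M$ and nonincreasing in $N$. Define
$$p_M=\inf_N\limsup_{n\to\infty}p_n(M,N),\qquad p(L)=\sup_Mp_M.\tag{4}$$
Thus $p(L)$ is the power that can be guaranteed against every cube when the level is the mass that $L$ places near that cube.

For the converse part of the theorem we assume that there is an estimator $\tilde\psi_n$ with
$$\lim_{K\to\infty}\limsup_{n\to\infty}\sup_\theta P_{n,\theta}(r_n|\tilde\psi_n-\psi(\theta)|>K)=0.\tag{5}$$
This ensures that confidence sets of diameter $O(1/r_n)$ are available when no limit distribution is prescribed.

**Theorem 1.** *Let $L$ be any probability measure on $\mathbb R^q$.*

*(a) For $0\le\delta\le1$, every sequence in $\mathcal C(L,\delta)$ satisfies $\lambda(C)\ge\delta-p(L)$.*

*(b) If (5) holds and $0<\delta<1$, then*
$$\inf_{\mathcal C(L,\delta)}\lambda(C)=(\delta-p(L))_+ .$$
*The infimum is unchanged if we also require that $C_n$ is a cube centered at $\hat\psi_n$, that (1) holds in total variation, and that $P_{n,\theta}(\hat\psi_n=\tilde\psi_n)\to1$ whenever $\psi(\theta)\ne\psi(\theta_0)$.*

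**Proof.** (a) Fix $t$, an integer $M\ge t$, and $N$. The sets $B^M$ are closed. By (1), for large $n$ the test $\mathbf 1(T_n\in B^M)$ therefore has level $L(B^M)+2^{-N}$ for each of the finitely many lattice cubes $B\subseteq[-N,N]^q$. If $h_n(\theta)\in B$, if $C_n$ contains $\psi(\theta)$ and $\hat\psi_n$, and if $r_n\operatorname{diam}(C_n)<t$, then $T_n\in B^M$. Hence
$$p_n(M,N)\ge\inf_\theta P_{n,\theta}(\psi(\theta)\in C_n)-\sup_\theta P_{n,\theta}(r_n\operatorname{diam}(C_n)\ge t).$$
Rearrange, let $n\to\infty$ and then $N\to\infty$, and use $p_M\le p(L)$.

(b) The construction uses a randomly shifted grid, a device familiar from approximation algorithms (cf. Hochbaum and Maass (1985)). Leftover mass is filled in as in a maximal coupling.

Fix $0<\varepsilon<1-\delta$ and put $X_n=r_n(\tilde\psi_n-\psi(\theta_0))$. Choose positive integers $M$, $K$ and $R>2K$, in this order, such that
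$$p_M\ge p(L)-\varepsilon,\qquad \sup_\theta P_{n,\theta}(|X_n-h_n(\theta)|>K)\le\varepsilon\ \text{ for large }n,$$
$$\Big(\frac{R-2K}{R+2M+1}\Big)^q\ge1-\varepsilon .$$
Set $\kappa=(R/(R+2M+1))^q$.

Choose $n_1<n_2<\cdots$ with $p_{n_j}(M,j)\ge p_M-1/j$, and let $N=N_n=\min(j,\lceil r_n^{1/2}\rceil)$ for $n_j\le n<n_{j+1}$. Then $N_n\to\infty$ and $N_n=o(r_n)$. By monotonicity in $N$, the numbers $\pi_n=(p_n(M,N_n)-3\varepsilon)_+$ satisfy
$$\limsup_{n\to\infty}\pi_n\ge p(L)-4\varepsilon.\tag{6}$$
From now on $n$ is large.

*Step 1: The estimator.* For $z\in\mathbb Z^q$ let $B_z=z+[0,R]^q$. Call $z$ *inner* if $B_z\subseteq[-N,N]^q$, and *outer* otherwise. For inner $z$ choose a test $\varphi_z$ with
$$E_{n,\theta_0}\varphi_z\le L(B_z^M)+2^{-N},\qquad E_{n,\theta}\varphi_z\ge p_n(M,N)-\varepsilon\ \text{ whenever }h_n(\theta)\in B_z .$$
For outer $z$ put $\varphi_z=1$. Let $L_z$ be $L$ conditioned on $B_z^M$, or the point mass at $z$ if $L(B_z^M)=0$.

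Draw $U$ uniformly from $\{0,\dots,R-1\}^q$ and put $Z=\lfloor X_n\rfloor-U$, with the integer part taken coordinatewise. Given the data, $Z$ is uniform on the $R^q$ lattice points $z$ with $X_n\in z+[0,R)^q$. Define $T_n$, and hence $\hat\psi_n$, as follows.

- If $Z$ is outer, put $T_n=X_n$.
- If $Z$ is inner, draw $T_n$ from $L_Z$ with probability $\kappa\varphi_Z$. Otherwise draw it from a distribution $\nu$, specified in Step 2.

Let $G_n$ be the event that $\nu$ is not used. This event does not depend on the choice of $\nu$, and
$$|T_n-X_n|\le R+M\quad\text{on }G_n.\tag{7}$$
If $|X_n|>N_n$, then $Z$ is outer. Since $N_n=o(r_n)$, (5) gives $P_{n,\theta}(\hat\psi_n=\tilde\psi_n)\to1$ whenever $\psi(\theta)\neq\psi(\theta_0)$.

*Step 2: Its distribution under $\theta_0$.* All sums in this step are over inner $z$. Put
$$a_z=P_{n,\theta_0}(Z=z,\,G_n),\qquad b_z=\min\{a_z,\ \kappa R^{-q}L(B_z^M)\}.$$
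Since $a_z\le\kappa R^{-q}E_{n,\theta_0}\varphi_z$, we have $0\le a_z-b_z\le2^{-N}$. No point belongs to more than $(R+2M+1)^q$ of the sets $B_z^M$. Therefore, as measures,
$$\mu:=\sum b_zL_z\le\kappa R^{-q}\sum L(\,\cdot\,\cap B_z^M)\le L.$$
We can thus choose a probability measure $\nu$ with $L=\mu+(1-\mu(\mathbb R^q))\nu$. Let
$$e_n=\sum(a_z-b_z)+P_{n,\theta_0}(Z\text{ outer}).$$
Then
$$e_n\le(2N)^q2^{-N}+P_{n,\theta_0}(|X_n|>N-R)\to0.$$
Moreover, $P_{n,\theta_0}(G_n^c)=1-\mu(\mathbb R^q)-e_n$. The distribution of $T_n$ is consequently $L-e_n\nu$ plus a nonnegative measure of mass $e_n$. Hence (1) holds in total variation.

*Step 3: The probability of $G_n$.* Fix any $\theta$, and let $h=h_n(\theta)$ and $F=\{|X_n-h|\le K\}$. There are exactly $(R-2K)^q$ lattice points $z$ with
$$h+[-K,K]^q\subseteq z+[0,R)^q.$$
For each of them $h\in B_z$, so that $E_{n,\theta}(\varphi_z\mathbf 1_F)\ge(p_n(M,N)-2\varepsilon)_+$. On $F$, each of them equals $Z$ with conditional probability $R^{-q}$. It follows that
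$$P_{n,\theta}(G_n)\ge\kappa R^{-q}(R-2K)^q\,(p_n(M,N)-2\varepsilon)_+\ge\pi_n .$$

*Step 4: The confidence set.* Put $t_0=R+M+K$ and $w_n=(\delta+\varepsilon-\pi_n)_+/(1-\pi_n)\in[0,1]$. Let $C_n$ be the closed cube with center $\hat\psi_n$ and half-side $t_0/r_n$, with one exception: on $G_n^c$, with conditional probability $w_n$, enlarge the half-side to
$$\max\{t_0,\ |T_n-X_n|+K\}/r_n.$$
By (7), the set covers $\psi(\theta)$ on $F$ whenever $G_n$ occurs or the enlargement is made. Its coverage probability is therefore at least
$$\pi_n+w_n(1-\pi_n)-\varepsilon\ge\delta.$$
For $t>2t_0$ and every $\theta$,
$$P_{n,\theta}(r_n\operatorname{diam}(C_n)\ge t)\le w_n(1-\pi_n)=(\delta+\varepsilon-\pi_n)_+ .$$
By (6), $\lambda(C)\le(\delta-p(L)+5\varepsilon)_+$. Since $\varepsilon$ was arbitrary, this and (a) prove (b). ∎

**Corollary 2.** *Suppose that for every $x\in\mathbb R^q$ there are $\theta_n$ with $h_n(\theta_n)=x$ such that $P_{n,\theta_n}$ is contiguous with respect to $P_{n,\theta_0}$. If there are points arbitrarily far from the support of $L$, then $p(L)=0$. Hence $\lambda(C)\ge\delta$ throughout $\mathcal C(L,\delta)$.*

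**Proof.** Given $M$, choose a lattice cube $B$ with $L(B^M)=0$, and take $x\in B$. If $p_M>0$, a diagonal argument yields tests along a subsequence whose levels tend to zero and whose powers at the corresponding $\theta_n$ are bounded away from zero. This contradicts contiguity. ∎

**Remark 3** (Sparse estimators). Take $\psi(\theta)=\theta\in\mathbb R^k$, $\theta_0=0$ and $r_n=\sqrt n$. For a sparse estimator $L$ is the point mass at zero, so Corollary 2 gives the diameter bound of Pötscher (2009, Theorem 2).

If $k=1$, the estimators constructed in Theorem 1(b) for this $L$ are themselves sparse. Under (5) and for $0<\delta<1$, the condition $p(L)=0$ is then necessary and sufficient for the bound $\delta$ to hold for all sparse estimators, whether or not contiguity holds.

Pötscher also bounds the extent of $C_n$ along a fixed ray from the estimator. That statement uses exact zeros, and we do not generalize it. For $q\ge2$ it cannot follow from (1): after adding negligible Gaussian noise to the estimator and adjoining the new value to $C_n$, one can delete the open ray without reducing coverage.

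**Remark 4** (Subsequences). Theorem 1 remains true if $\liminf$ in (3) is replaced by $\limsup$, and $\limsup$ in (4) by $\liminf$. In the proof of (b), choose $n_j$ so that $p_n(M,j)\ge p_M-1/j$ for all $n\ge n_j$. If $\delta$ is below this version of $p(L)$ and $\varepsilon$ is small, then $w_n=0$ for all large $n$. The cubes then have a nonrandom side length of order $1/r_n$. The two versions of $p(L)$ agree in all cases computed in this paper.

**Remark 5** (Randomization). Suppose that $\Theta=\mathbb R^k$, $\psi(\theta)=\theta$, and that each $P_{n,\theta}$ is atomless and continuous in $\theta$ in total variation. Then nonrandomized procedures give the same infimum over $\mathcal C(L,\delta)$ in Theorem 1(b).

To see this, round all draws from $L_Z$ and $\nu$ coordinatewise to $n^{-1}\mathbb Z\cap[-N-M,N+M]$. This preserves (1) and (7). The randomization now selects among finitely many actions. An action specifies a grid point or "report $X_n$", whether $G_n$ occurs, and whether the cube is enlarged.

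By Dvoretzky, Wald and Wolfowitz (1951), a randomized rule with finitely many actions can be replaced by a nonrandomized rule that gives each action the same measure under finitely many given finite atomless measures. Apply this to a finite $1/n$-net of $\{P_{n,\theta}:|h_n(\theta)|\le2N\}$. Do so separately on each part of the sample space where the set of actions with positive conditional probability is constant, so that (7) is preserved. For the remaining $\theta$, the event $\{|X_n|>N\}$ has probability tending to one uniformly, and only one action is possible on it. Thus the action probabilities change by $o(1)$ uniformly in $\theta$. This preserves (1) and the asymptotic bounds of Step 4.

### 2.1 Confidence sets in locally asymptotically normal experiments

Now let $\Theta=\mathbb R^k$, $r_n=\sqrt n$ and $\psi(\theta)=A\theta$, where $A$ is $q\times k$ of full row rank. Assume that, whenever $\gamma_n\to\gamma$,
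$$\log\frac{dP_{n,\theta_0+\gamma_n/\sqrt n}}{dP_{n,\theta_0}}=\gamma'\Delta_n-\tfrac12\gamma'J\gamma+o_P(1),\qquad\Delta_n\xrightarrow{d}N(0,J),\tag{8}$$
under $P_{n,\theta_0}$, with $J$ positive definite. Let $\Sigma=AJ^{-1}A'$ and $\|x\|=(x'\Sigma^{-1}x)^{1/2}$. Let $S(x,M)$ be the closed $\|\cdot\|$-ball with center $x$ and radius $M$. We call $L$ *thin* if
$$\inf_{x\in\mathbb R^q}e^{\|x\|^2/2}L(S(x,M))=0\quad\text{for every }M>0 .$$
For $0<c<1$ define, with $\inf\emptyset=\infty$,
$$m_c(L)=\inf\{M\ge0:\ L(S(x,M))\ge ce^{-\|x\|^2/2}\text{ for all }x\}.$$
We shall repeatedly use the shrunken vector $x_K=(1-K/\|x\|)_+x$, with $0_K=0$. It satisfies $\|x_K\|=(\|x\|-K)_+$ and $S(x_K,M)\subseteq S(x,M+K)$.

**Lemma 6.** *If $L$ is thin, then $m_c(L)=\infty$ for every $c\in(0,1)$. Otherwise $m_c(L)<\infty$ for every $c\in(0,1)$.*

**Proof.** The first claim is immediate. For the second, suppose $L(S(x,M))\ge de^{-\|x\|^2/2}$ for all $x$, with $d>0$. Enlarge $M$ so that $L(S(0,M))\ge c$, and choose $K>0$ with $de^{K^2/2}\ge c$. If $\|x\|\le K$, then $x_K=0$. Otherwise $\|x_K\|^2\le\|x\|^2-K^2$. In both cases $L(S(x,M+K))\ge L(S(x_K,M))\ge ce^{-\|x\|^2/2}$. ∎

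Let $\rho_\delta(L)$ be the infimum of those $t$ for which some estimator satisfying (1) gives the ellipsoid $S(\hat\psi_n,t/\sqrt n)$ asymptotic infimal coverage probability at least $\delta$. The next theorem evaluates $p(L)$ and bounds this smallest radius from both sides. As usual, $\Phi$ is the standard normal distribution function.

**Theorem 7.** *Assume (8), and let $0<\delta<c<1$.*

*(a) We have $\rho_\delta(L)\ge m_\delta(L)-\Phi'(\Phi^{-1}(\delta))/\delta$. If $L$ is thin, then $p(L)=0$.*

*(b) Suppose also that a uniformly $\sqrt n$-consistent estimator $\tilde\theta_n$ of $\theta$ exists, in the sense of (5). Then $\rho_\delta(L)\le m_c(L)+K_0$, with a finite constant $K_0$ that does not depend on $L$. If $L$ is not thin, then $p(L)=1$.*

**Proof.** (a) Put $\gamma(x)=J^{-1}A'\Sigma^{-1}x$ and $Q_{n,x}=P_{n,\theta_0+\gamma(x)/\sqrt n}$. Then $A\gamma(x)=x$ and $\gamma(x)'J\gamma(x)=\|x\|^2$. By (8) and Le Cam's third lemma, the log-likelihood ratio of $Q_{n,x}$ to $Q_{n,y}$ is asymptotically $N(-\|x-y\|^2/2,\|x-y\|^2)$ under $Q_{n,y}$. The Neyman–Pearson lemma therefore gives, for any events $F_n$ and along any subsequence,
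$$\limsup Q_{n,x}(F_n)\le\Phi\big(\Phi^{-1}(\limsup Q_{n,y}(F_n))+\|x-y\|\big);\tag{9}$$
see van der Vaart (1998, Chapter 15). Write
$$g_M(x)=\Phi^{-1}(L(S(x,M)))+\|x\|.$$
We claim that, for $0<d<1$ and $z=\Phi^{-1}(d)$,
$$\inf_xg_M(x)\ge z\quad\text{implies}\quad m_d(L)\le M+\Phi'(z)/d.\tag{10}$$
Put $K=\Phi'(z)/d$ and $u=\|x_K\|$. A standard normal variable conditioned to be at most $z$ has mean $-K$. By Jensen's inequality,
$$L(S(x,M+K))\ge\Phi(z-u)=e^{-u^2/2}\int_{-\infty}^ze^{uv}\Phi'(v)\,dv\ge de^{-u^2/2-uK}\ge de^{-\|x\|^2/2}.$$
This proves (10).

If the ellipsoid of radius $t/\sqrt n$ has asymptotic infimal coverage probability at least $\delta$, apply (9) with $y=0$ and $F_n=\{T_n\in S(x,t)\}$. This gives $g_t(x)\ge\Phi^{-1}(\delta)$ for all $x$, and (10) yields the bound on $\rho_\delta(L)$.

If $L$ is thin, then (10) and Lemma 6 show that
$$\inf_xg_M(x)=-\infty\quad\text{for every }M.\tag{11}$$
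Given $M$, choose $M'$ such that $B^M\subseteq S(x,M')$ whenever $B$ is a unit lattice cube containing $x$. By (4) and (9), $p_M\le\Phi(g_{M'}(x))$ for all $x$. Hence $p_M=0$.

(b) Choose $\varepsilon>0$ with $\kappa:=c/(1+2\varepsilon)>\delta+2\varepsilon$. Let $Y\sim N(0,\Sigma)$ and $f_K(y)=\exp(\|y_K\|^2/2)$. Since $Ef_1(Y)<\infty$, dominated convergence gives $Ef_K(Y)\to1$ as $K\to\infty$. Fix $K$, independently of $L$, such that
$$Ef_K(Y)\le1+\varepsilon,\qquad \Pr(\|Y\|>K)\le\varepsilon,\qquad\limsup_n\sup_\theta P_{n,\theta}(\sqrt n\|A(\tilde\theta_n-\theta)\|>K)\le\varepsilon .$$

Put $Y_n=AJ^{-1}\Delta_n$. By the third lemma, $Y_n-A\gamma_n\xrightarrow{d}Y$ under $P_{n,\theta_0+\gamma_n/\sqrt n}$ for every bounded sequence $\gamma_n$. The following two statements therefore hold for constant $H_n$, and hence also for some sufficiently slowly diverging $H_n$:
$$E_{n,\theta_0}\big[f_K(Y_n)\mathbf 1(\|Y_n\|\le H_n)\big]\le1+2\varepsilon\quad\text{for large }n,$$
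$$\limsup_n\sup_{|\gamma|\le2H_n}P_{n,\theta_0+\gamma/\sqrt n}(\|Y_n-A\gamma\|>K)\le\varepsilon .$$

We may assume $m_c(L)<\infty$. Take $M>m_c(L)$, and let
$$F_n=\{\sqrt n|\tilde\theta_n-\theta_0|\le H_n,\ \|Y_n\|\le H_n\}.$$
Off $F_n$, put $\hat\psi_n=A\tilde\theta_n$. On $F_n$, draw $T_n$ with probability $\kappa$ from $L$ conditioned on $S((Y_n)_K,M)$, and otherwise from a distribution $\nu_n$.

The conditioned distribution is at most $c^{-1}f_K(Y_n)L$. Under $\theta_0$, draws of the first kind therefore contribute a measure
$$\mu_n\le\kappa c^{-1}(1+2\varepsilon)L=L.$$
Choose $\nu_n$ with $L=\mu_n+(1-\mu_n(\mathbb R^q))\nu_n$. As in Step 2 above, the distribution of $T_n$ is within $P_{n,\theta_0}(F_n^c)\to0$ of $L$ in total variation.

Write $\theta=\theta_0+\gamma/\sqrt n$. The inequality $\|T_n-A\gamma\|\le M+2K$ can fail in only three ways:

- The distribution $\nu_n$ is used. This has probability at most $1-\kappa$.
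- We have $\sqrt n\|A(\tilde\theta_n-\theta)\|>K$. This has probability at most $\varepsilon+o(1)$, uniformly in $\theta$.
- The event $F_n$ occurs and $\|Y_n-A\gamma\|>K$. This also has probability at most $\varepsilon+o(1)$, uniformly in $\theta$. [For $|\gamma|>2H_n$, the event $F_n$ forces $\sqrt n|\tilde\theta_n-\theta|>H_n$.]

The asymptotic infimal coverage probability is thus at least $\kappa-2\varepsilon>\delta$. This proves the bound with $K_0=2K$.

If $L$ is not thin, Lemma 6 now gives $\rho_\delta(L)<\infty$ for every $\delta<1$. Theorem 1(a) then forces $p(L)=1$. ∎

A set of large diameter can have small volume: one may simply adjoin the point $\hat\psi_n$ to a standard confidence ellipsoid. When $L$ is thin, convexity rules this out, and so does the weaker shape condition in the next theorem.

**Theorem 8.** *Assume (8), let $L$ be thin, and let $(\hat\psi_n,C_n)$ belong to $\mathcal C(L,\delta)$. Suppose that $C_n$ has a jointly measurable graph and is star-shaped with respect to $\hat\psi_n$. Then, for every $t>0$,*
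$$\liminf_{n\to\infty}\sup_\theta P_{n,\theta}(n^{q/2}\operatorname{vol}(C_n)\ge t)\ge\delta .$$

**Proof.** After a linear transformation we may assume $\Sigma=I$. Let $D_n=\sqrt n(C_n-A\theta_0)$. Suppose that the supremum converges along a subsequence to $s<\delta$. We work along that subsequence and put $\varepsilon=(\delta-s)/2$.

Given $M>1$, use (11) to choose $x_0$ with $\Phi(g_M(x_0)+1)\le\varepsilon$. Let $S=S(x_0,1)$ and
$$F_n=\{\|T_n-x_0\|>M,\ \operatorname{vol}(D_n)<t\}.$$
For $x\in S$, (9) gives $\limsup Q_{n,x}(\|T_n-x_0\|\le M)\le\varepsilon$. Hence
$$\liminf Q_{n,x}(x\in D_n,\ F_n)\ge\delta-s-\varepsilon=\varepsilon.$$
Applying (9) once more, now with $y=x_0$, we obtain
$$\liminf Q_{n,x_0}(x\in D_n,\ F_n)\ge\varepsilon':=\Phi(\Phi^{-1}(\varepsilon)-1)>0 .$$
By Fubini's theorem and Fatou's lemma,
$$\liminf\int_{F_n}\operatorname{vol}(D_n\cap S)\,dQ_{n,x_0}\ge\varepsilon'\operatorname{vol}(S).\tag{12}$$

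On $F_n$, use polar coordinates centered at $T_n$. Almost every ray meets $D_n$ in an initial segment of finite length $\rho$, and contributes $\rho^q/q$ to its volume. If that segment meets $S$, then $\rho\ge M-1$ and the intersection has length at most $2$. Its contribution to $\operatorname{vol}(D_n\cap S)$ is then at most $2\rho^{q-1}\le2\rho^q/(M-1)$. Therefore $\operatorname{vol}(D_n\cap S)\le2qt/(M-1)$ on $F_n$. For large $M$ this contradicts (12), whose right-hand side does not depend on $M$. ∎

**Corollary 9.** *Assume (8). The possibly degenerate distribution $N(b,V)$ is thin if and only if $v'Vv<v'\Sigma v$ for some $v$. In that case every sequence in $\mathcal C(N(b,V),\delta)$ satisfies $\lambda(C)\ge\delta$, and Theorem 8 applies.*

**Proof.** Again assume $\Sigma=I$, and let $L=N(b,V)$. Suppose $v'Vv<1$ for a unit vector $v$. The normal tail bound gives
$$L(S(uv,M))\le L(\{y:v'y\ge u-M\})=o(e^{-u^2/2})\quad\text{as }u\to\infty,$$
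so $L$ is thin.

Otherwise $V-I$ is nonnegative definite, and the density of $L$ at $y$ is at least a positive constant times $e^{-\|y-b\|^2/2}$. The ball $S(x,\|b\|+2)$ contains $S(b+x_1,1)$, where $x_1$ is the shrunken vector with $K=1$. On the latter ball, $\|y-b\|\le\max(\|x\|,1)$. Hence $L$ is not thin. The last assertion follows from Theorems 1 and 7. ∎

Thus the information inequality holds at $\theta_0$ for any asymptotically normal estimator around which a set of diameter $O(n^{-1/2})$ has positive asymptotic infimal coverage probability. Neither regularity of the estimator nor an exceptional null set is involved.

On the other hand, a large atom does not make a distribution thin. A mixture of the point mass at zero and $N(0,\Sigma)$ is not thin, however small the positive weight of the normal component.

### 2.2 Confidence sets based on partially sparse oracle estimators

Partition $\theta=(\alpha',\beta')'$, and partition $A=(A_1,A_2)$ and $J$ accordingly. Suppose that only $\beta$ is subject to selection. For general $A$, and in particular for confidence sets for $\alpha$, Pötscher (2009, Theorem 10) assumes a specific limit for $\hat\alpha_n$ under every local alternative in $\beta$. He notes that this assumption has to be checked for each estimator. Under (8), the oracle property at a single point is enough.

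**Corollary 10.** *Assume (8) at $\theta_0=(\alpha_0',0')'$, and suppose that under $P_{n,\theta_0}$*
$$\sqrt n(\hat\alpha_n-\alpha_0)\xrightarrow{d}N(0,J_{11}^{-1}),\qquad\sqrt n\hat\beta_n\to0\text{ in probability}.$$
*Put $D=J_{11}^{-1}J_{12}$. The limit distribution of $\sqrt nA(\hat\theta_n-\theta_0)$ is thin if and only if $A_1D\ne A_2$. In that case every $C_n$ satisfying (2) with $\hat\psi_n=A\hat\theta_n$ has $\lambda(C)\ge\delta$, and Theorem 8 applies.*

**Proof.** The limit is $N(0,V)$ with $V=A_1J_{11}^{-1}A_1'$. Partitioned inversion gives
$$\Sigma-V=(A_2-A_1D)(J_{22}-J_{21}J_{11}^{-1}J_{12})^{-1}(A_2-A_1D)'.$$
This matrix is nonnegative definite, and it vanishes exactly when $A_1D=A_2$. Apply Corollary 9. ∎

### 2.3 A likelihood ratio formula

Let $\Theta=\mathbb R^k$ and $\psi(\theta)=\theta$, with a general rate $r_n$. Write
$$Q_{n,h}=P_{n,\theta_0+h/r_n},\qquad\ell_n(h,h')=\log\frac{dQ_{n,h}}{dQ_{n,h'}},\qquad u_M(h)=-\log L(h+[-M,M]^k).$$
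Likelihood ratios are ratios of densities and may be infinite. When the log-likelihood ratios spread out at distant alternatives, $p(L)$ can be read off from their distributions. The proof uses threshold bounds of the kind found in Verdú and Han (1994).

**Proposition 11.** *Suppose there are real random variables $\xi_h$ such that the following hold.*

*(i) If $h_n\to h$, then $\ell_n(h_n,0)\xrightarrow{d}\xi_h$ under $Q_{n,h_n}$.*

*(ii) We have $\sup_u\Pr(u\le\xi_h\le u+1)\to0$ as $|h|\to\infty$.*

*(iii) For every $\varepsilon>0$ there is a $K$ such that $\limsup_nQ_{n,h_n}(\ell_n(h_n,z)>K)\le\varepsilon$ whenever $z\in\mathbb Z^k$ and $|h_n-z|\le1$.*

*Then*
$$p(L)=\sup_M\ \liminf_{|h|\to\infty}\Pr(\xi_h\ge u_M(h)).$$

**Proof.** Denote the lower limit by $s_M$. For every real $u$, a test of level $a$ has power at most $e^ua+Q_{n,h}(\ell_n(h,0)\ge u)$ at $h$. Taking a unit lattice cube containing $h$ and using (i), we get
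$$p_M\le e^{u-u_{M+1}(h)}+\Pr(\xi_h\ge u).$$
If $u_{M+1}(h)=\infty$ for some $h$, letting $u\to\infty$ gives $p_M=0$. Otherwise take $u=u_{M+1}(h)-K$. By (ii), $p_M\le e^{-K}+s_{M+1}$ for every $K>0$. Hence $p(L)\le\sup_Ms_M$.

Conversely, fix $M$ and $\varepsilon$, take $K$ from (iii), and put $c=(2M+3)^k$. For a lattice cube $B$, reject if
$$\ell_n(z,0)>u_{M+1}(z)+\log c\quad\text{for some }z\in B\cap\mathbb Z^k.$$
By Markov's inequality, the level is at most
$$c^{-1}\sum_{z\in B\cap\mathbb Z^k}L(z+[-M-1,M+1]^k)\le L(B^{M+1}).$$
Let $h_n\to h$ in $B$, and choose $z\in B\cap\mathbb Z^k$ with $|z-h|\le1/2$. Then $u_{M+1}(z)\le u_M(h)$. On $\{\ell_n(h_n,z)\le K\}$ we have $\ell_n(z,0)\ge\ell_n(h_n,0)-K$ almost surely under $Q_{n,h_n}$. By (i) and (iii), the lower limit of the power at $h_n$ is therefore at least
$$\Pr(\xi_h>u_M(h)+\log c+K)-\varepsilon.$$
By (ii), there is an $H$ such that this is at least $s_M-2\varepsilon$ for $|h|>H$. Compactness of $B$ now gives
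$$\liminf_n\Pi_n(B,L(B^{M+1}))\ge s_M-2\varepsilon$$
for every lattice cube disjoint from $[-H,H]^k$.

Choose $M'\ge M+1$ so large that $L(B^{M'})\ge1-\varepsilon$ for all cubes meeting $[-H,H]^k$. For those cubes use the constant test $1-\varepsilon$. It follows that $p_{M'}\ge s_M-2\varepsilon$, which completes the proof. ∎

## 3 Two examples: A change point and a Cauchy location parameter

The first example shows that every value of $p(L)$ can occur in a single model satisfying contiguity. Suppose we observe
$$dY(s)=\{\mathbf 1(s\le\theta)-\mathbf 1(s\le0)\}\,ds+n^{-1/2}dW(s),\qquad s\in\mathbb R,$$
where $W$ is a two-sided Brownian motion and $\theta\in\mathbb R$. Take $\theta_0=0$ and $r_n=n$.

Under $Q_{n,h}$, the variable $\ell_n(h,h')$ is exactly $N(|h-h'|/2,|h-h'|)$, so Proposition 11 applies. For every $n$ and $\theta$, the normalized error of the maximum likelihood estimator is distributed as the maximizer of $W(u)-|u|/2$. Hence (5) holds.

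Let $L$ have density proportional to $\exp(-b|x|+a|x|^{1/2})$, with $b>0$ and $a\in\mathbb R$. Then $u_M(h)=b|h|-a|h|^{1/2}+O(1)$ for each $M$, so that
$$\Pr(\xi_h\ge u_M(h))=\Phi\big((\tfrac12-b)|h|^{1/2}+a+o(1)\big).$$
For $0<\delta<1$, Theorem 1 gives
$$\inf_{\mathcal C(L,\delta)}\lambda(C)=\begin{cases}0&\text{if }b<1/2,\\ (\delta-\Phi(a))_+&\text{if }b=1/2,\\ \delta&\text{if }b>1/2.\end{cases}$$

The second example shows that the cubes in the definition of $p(L)$ cannot be replaced by single points. Suppose we observe $\theta+\eta/r_n$, where $\eta$ is standard Cauchy with density $f$, and take $\theta_0=0$. The rescaled observation is $X=h+\eta$, and (5) holds. Let $L$ be the centered Cauchy distribution with scale $\sigma\in(0,1)$. We claim that $p(L)=\sigma$.

The density of $L$ is at least $\sigma f$. The test $\sigma\mathbf 1(X\in B^M)$ therefore has level $L(B^M)$, and its power on $B$ is at least $\sigma\Pr(|\eta|\le M)$. Hence $p(L)\ge\sigma$.

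For the reverse inequality, let $B=[b,b+R]$. The power of a level-$a$ test $\varphi$, averaged over $B$, is at most
$$\frac1R\int_{B^K}\varphi(x)\,dx+\Pr(|\eta|>K)\le\frac{a}{R\min_{B^K}f}+\Pr(|\eta|>K).$$
Put $a=L(B^M)+2^{-N}$. Letting $N\to\infty$ and then $b\to\infty$ gives
$$p_M\le\sigma(R+2M)/R+\Pr(|\eta|>K).$$
Now let $R,K\to\infty$. This proves the claim, and the exact constant in Theorem 1 is $(\delta-\sigma)_+$.

Against a single alternative $h$, consider instead the test $(1-\varepsilon)\mathbf 1(|X-h|\le K)$. As $|h|\to\infty$, the ratio of its size to $L([h-M,h+M])$ tends to $(1-\varepsilon)K/(\sigma M)$. On bounded sets of $h$, the latter mass tends to one uniformly as $M\to\infty$. For sufficiently large $M$, the test therefore has level $L([h-M,h+M])$ for every $h$. Its power $(1-\varepsilon)\Pr(|\eta|\le K)$ can be made arbitrarily close to one. Simple alternatives would thus give the value $1$ in place of $\sigma$, and hence only the trivial lower bound.
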